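\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\rm def}{=}}
\newcommand{\cn}[1]{\text{\textcircled{\scriptsize #1}}}

\title{A Short Convergence Proof for the Accelerated Inexact\\ Proximal Cubic Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Song, Liu and Jiang on accelerated cubic regularization for composite convex problems, in which the gradient, the Hessian and the subproblem solution are all inexact. The proof consists of a three-point inequality, obtained by completing a square, and one recursion for a potential. It needs no lower bound on the step length and no case distinction. The algorithm is unchanged, the conditions on its parameters are weaker, and the error term is smaller. We then derive the convex and strongly convex rates. Finally, two examples show that the printed statement has to be read with the summation range and the strong convexity hypothesis that its original proof uses.
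\end{abstract}

\section{Introduction}
This paper concerns second-order methods for the problem
\begin{equation}\label{eq:prob}
\min_{x\in\bbR^d}\big\{F(x)\eqdef f(x)+h(x)\big\},
\end{equation}
in which both terms are convex, $f$ has a Lipschitz Hessian, and $h$ may be nonsmooth. After $t$ iterations, the cubic regularized Newton method has error $O(t^{-2})$ \cite{NP06}, and its accelerated version has error $O(t^{-3})$ \cite{Nes08,GN19}. Song, Liu and Jiang \cite{SLJ19} showed that acceleration survives errors in the gradient, the Hessian and the subsolver. Their algorithm is the Accelerated Inexact Proximal Cubic regularized Newton Method (AIPCNM). Their main result, \cite[Theorem 4]{SLJ19}, bounds its error for general weights and general error sequences, and their accelerated rates and sample counts are derived from it.

The proof of that theorem takes several pages. Following \cite{Nes08,GLZ17}, it measures the progress of a step by the norm of a perturbed subgradient $q$. With an inexact Hessian, the progress is of order $\|q\|^2$ in one regime and $\|q\|^{3/2}$ in another. One therefore solves a quadratic inequality for the step length, separates the two regimes, and removes $\|q\|$ again with a different Young inequality in each. Four auxiliary constants balance the resulting terms.

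We show that $\|q\|$ never has to be introduced. If a step goes from $y$ to $x$, with Hessian error of order $\mu$ and combined gradient and subsolver error $e$, then
\[
\langle\nabla F(x),x-z\rangle\le\frac{3\mu}{8}\|z-y\|^2+\frac{4L_3}{9}\|z-y\|^3+\frac{\|e\|^2}{\mu}\qquad\text{for every }z.
\]
The two regimes now appear as a sum. For one choice of $z$, the quadratic and cubic regularizers of AIPCNM absorb the first two terms, and the theorem follows.

Section~\ref{sec:related} discusses earlier proofs and summarizes the results. Section~\ref{sec:acc} states the algorithm and the theorems. Appendix~\ref{app:tech} proves two standard facts, Appendix~\ref{app:proof} contains the whole proof of the main theorem, and Appendix~\ref{app:ex} gives the two examples.

\section{Related Work and Main Results}\label{sec:related}
We first fix the notation. The symbol $\|\cdot\|$ stands for the Euclidean norm and its operator norm. The function $h$ is proper, closed and convex, and $x^*$ is a solution of \eqref{eq:prob}. Once a subgradient $h'(x)\in\partial h(x)$ is chosen, we write $\nabla F(x)\eqdef\nabla f(x)+h'(x)$, and likewise for other sums of a smooth function and $h$.

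\begin{definition}
A twice differentiable function $f$ has an $L_3$-Lipschitz Hessian if $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_3\|x-y\|$ for all $x,y$. For $\sigma_2\ge0$, a function is $\sigma_2$-strongly convex if it remains convex after subtracting $\frac{\sigma_2}{2}\|\cdot\|^2$.
\end{definition}
Throughout, $f:\bbR^d\to\bbR$ is convex with an $L_3$-Lipschitz Hessian, where $L_3>0$.

\subsection{Earlier analyses}
Table~\ref{tb:1} lists the closest analyses. The two-regime argument appears in \cite[Lemmas 6--10]{GLZ17}, and \cite{SLJ19} extends it to the present setting. For smooth problems, \cite{AKG24} uses estimate functions with growing regularizers to obtain the optimal dependence on the noise, and treats strong convexity by restarts.

A second line of work regards a Newton step as an approximate proximal point step \cite{MS13}; see \cite{SJM19} for a framework containing both lines. The recent papers \cite{CLL26,AAK26} reach the faster rate $O(t^{-7/2})$, plus error terms, in this way. Their proximal parameter depends on the step length, so they damp the weights and bound the growth of the weights by a separate argument. Doikov \cite{Doi26} gives a short analysis of a new primal method with exact derivatives, which includes an auxiliary bound on the distance from the iterates to $x^*$. The papers \cite{AKG24,CLL26,AAK26,Doi26} analyze other algorithms and do not state the theorem considered here.

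\begin{table}[ht]
\centering\small
\caption{Analyses of accelerated second-order methods}\label{tb:1}
\medskip
\begin{tabular}{lcccl}
\toprule
 & Inexact & Inexact & General & \\
Analysis & gradient? & Hessian? & $h$? & Treatment of the step length\\
\midrule
\cite{GLZ17} & no & yes & no & lower bound, two regimes\\
\cite{SLJ19} & yes & yes & yes & lower bound, two regimes\\
\cite{CLL26} & no & yes & no & damping, three classes of iterations\\
\cite{AAK26} & yes & yes & compact constraint & damping, moments of random weights\\
\cite{Doi26} & no & no & yes & bound on the distance to $x^*$\\
\textbf{This paper} & yes & yes & yes & maximum of one scalar cubic\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results and sources of the ideas}
Theorem~\ref{thm:main} proves \cite[Theorem 4]{SLJ19}, read as explained in Remark~\ref{rem:read}. The constants $9/2$ and $32/3$ in its hypotheses become $3/2$ and $8/3$, and one of its error terms disappears. Theorems~\ref{thm:convex} and~\ref{thm:strong} give the resulting rates. We do not revisit the non-accelerated method, the subsolver or the high-probability sample counts of \cite{SLJ19}.

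Several ingredients are borrowed.
\begin{itemize}
\item The estimate functions and the uniform convexity of the cube come from Nesterov \cite{Nes08}. For exact steps, our key inequality is, up to constants, the convex conjugate form of \cite[Lemma 6]{Nes08}.
\item Completing the square in a relative error condition, and evaluating the result at a convex combination of iterates, are devices used by Monteiro and Svaiter \cite{MS13}. That a cubic step with an inexact Hessian satisfies such a condition is shown in \cite[Lemma 3.1]{CLL26}, and is an intermediate step in the proof of \cite[Lemma 8]{GLZ17}.
\item The splitting of the gradient noise is standard in stochastic approximation; see \cite{Lan12}.
\end{itemize}
Our contribution is to maximize over the step length immediately after completing the square. This yields Lemma~\ref{lem:key}, which we have not found in the literature, and which needs neither the two regimes nor adaptive weights.

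\section{The accelerated inexact method and its convergence}\label{sec:acc}
Algorithm~\ref{alg} is AIPCNM \cite[Algorithm 2]{SLJ19}. With $\eta=4L_3$, its model in iteration $i$ is
\[
\tilde f_i(x)\eqdef f(y_i)+\langle g_i,x-y_i\rangle+\frac12\langle H_i(x-y_i),x-y_i\rangle+\frac{\eta}{6}\|x-y_i\|^3+h(x).
\]

\begin{algorithm}[ht]
\caption{AIPCNM (Song, Liu and Jiang)}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a point $x_0$, constants $C_1,C_2>0$, weights $0=A_0<A_1<\cdots$
\STATE $v_0=x_0$ and $\psi_0(x)=\frac{C_1}{2}\|x-x_0\|^2+\frac{C_2}{3}\|x-x_0\|^3$
\FOR{$i=0,1,2,\ldots$}
\STATE $a_i=A_{i+1}-A_i$ and $y_i=(A_ix_i+a_iv_i)/A_{i+1}$
\STATE Get an estimate $g_i$ of $\nabla f(y_i)$ and a symmetric estimate $H_i$ of $\nabla^2f(y_i)$
\STATE Minimize $\tilde f_i$ approximately, obtaining $x_{i+1}$ and $h'(x_{i+1})\in\partial h(x_{i+1})$
\STATE Get an estimate $g'_{i+1}$ of $\nabla f(x_{i+1})$
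\STATE $\psi_{i+1}(x)=\psi_i(x)+a_i\big(f(x_{i+1})+\langle g'_{i+1},x-x_{i+1}\rangle+h(x)\big)$
\STATE $v_{i+1}=\arg\min_x\psi_{i+1}(x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The errors of iteration $i$ are
\[
e_i\eqdef g_i-\nabla f(y_i)-\nabla\tilde f_i(x_{i+1}),\qquad \xi_i\eqdef g'_{i+1}-\nabla f(x_{i+1}).
\]
No condition is placed on $e_i$. The following two assumptions are those of \cite{SLJ19}.

\begin{assumption}\label{ass:H}
For given numbers $\mu_i>0$, we have $\frac{\mu_i}{2}I\preceq H_i-\nabla^2f(y_i)\preceq\mu_iI$.
\end{assumption}

\begin{assumption}\label{ass:g}
Conditionally on everything generated before $g'_{i+1}$, the error $\xi_i$ has mean zero.
\end{assumption}

Lemma~\ref{lem:key} is all that we need to know about the cubic step.

\begin{lemma}[Three-point inequality]\label{lem:key}
Under Assumption~\ref{ass:H}, for every $i\ge0$ and every $z\in\bbR^d$,
\[
\langle\nabla F(x_{i+1}),x_{i+1}-z\rangle\le\frac{3\mu_i}{8}\|z-y_i\|^2+\frac{4L_3}{9}\|z-y_i\|^3+\frac{\|e_i\|^2}{\mu_i}.
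\]
\end{lemma}

One application of Lemma~\ref{lem:key} per iteration gives the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:H} and~\ref{ass:g} hold, and let $h$ be $\sigma_2$-strongly convex with $\sigma_2\ge0$. Let $R\in(0,\infty]$. Suppose that, for all $i\ge0$, we have $\|v_{i+1}-v_i\|\le R$ and
\begin{equation}\label{eq:cond}
K_i\eqdef C_1+\frac23A_i\sigma_2\ge\frac{3\mu_ia_i^2}{2A_{i+1}},\qquad
C_2+\frac{A_i\sigma_2}{R}\ge\frac{8L_3a_i^3}{3A_{i+1}^2}.
\end{equation}
Then for every $t\ge1$,
\begin{equation}\label{eq:main}
\E[F(x_t)-F(x^*)]\le\frac1{A_t}\Big(\frac{C_1}{2}\|x_0-x^*\|^2+\frac{C_2}{3}\|x_0-x^*\|^3+\sum_{i=0}^{t-1}\E[W_i]\Big),
\end{equation}
where
\[
W_i\eqdef\frac{A_{i+1}}{\mu_i}\|e_i\|^2+\frac{a_i^2}{K_i}\|\xi_i\|^2.
\]
\end{theorem}

In this notation, \cite[Theorem 4]{SLJ19} assumes \eqref{eq:cond} with right-hand sides three and four times as large, respectively. Its error term is
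\[
G_i=\Big(\frac{A_{i+1}}{\mu_i}+\frac{3a_i^2}{2K_i}\Big)\|e_i\|^2+\frac{3a_i^2}{2K_i}\|\xi_i\|^2\ \ge\ W_i,
\]
taken in expectation when it is random. So Theorem~\ref{thm:main} implies it.

\begin{remark}[Reading the printed statement]\label{rem:read}
First, the sum in \cite{SLJ19} is printed over $1\le i\le t$, although $x_t$ is produced by the iterations $0\le i\le t-1$, whose errors the proof there accumulates. Second, $\sigma_2$ is introduced there as the modulus of $F$, but the proof uses that $h$ is $\sigma_2$-strongly convex. We follow the proof on both points. Appendix~\ref{app:ex} shows that the statement is false under either literal reading.
\end{remark}

\begin{remark}[Strong convexity of $F$ alone]\label{rem:F}
If only $F$ is $\sigma_2$-strongly convex, replace $h(x)$ in the update of $\psi_i$ by
\[
h(x_{i+1})+\langle h'(x_{i+1}),x-x_{i+1}\rangle+\frac{\sigma_2}{2}\|x-x_{i+1}\|^2,
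\]
as \cite{GLZ17} does for $h=0$. Theorem~\ref{thm:main} then holds with the same proof, and so does Theorem~\ref{thm:strong} below.
\end{remark}

We now insert the parameters of \cite[Theorems 5 and 6]{SLJ19}. Let $D>0$ satisfy $\|x_0-x^*\|\le D$.

\begin{theorem}[The convex case]\label{thm:convex}
Let Assumptions~\ref{ass:H} and~\ref{ass:g} hold with $A_i=i(i+1)(i+2)/6$, $\mu_i=L_3D/(i+2)$, $C_1=7L_3D$ and $C_2=48L_3$. Suppose that for $0\le i<t$,
\[
\E\|e_i\|^2\le\frac{L_3^2D^4}{2t(i+2)^4},\qquad \E\|\xi_i\|^2\le\frac{4L_3^2D^4}{t(i+2)^4}.
\]
Then
\[
\E[F(x_t)-F(x^*)]\le\frac{119L_3D^3}{t(t+1)(t+2)}.
\]
\end{theorem}
\begin{proof}
Take $\sigma_2=0$ and $R=\infty$. Since $a_i=(i+1)(i+2)/2$ and $a_i/A_{i+1}=3/(i+3)$, the right-hand sides in \eqref{eq:cond} are at most $\frac94L_3D$ and $12L_3$. From $A_{i+1}\le(i+2)^3/6$ and $a_i\le(i+2)^2/2$ we get $\E[W_i]\le(\frac1{12}+\frac17)L_3D^3/t$. Now use \eqref{eq:main} and $6(\frac72+16+\frac1{12}+\frac17)<119$.
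\end{proof}

The corresponding constant in \cite{SLJ19} is $129$.

\begin{theorem}[The strongly convex case]\label{thm:strong}
Let $h$ be $\sigma_2$-strongly convex, let Assumptions~\ref{ass:H} and~\ref{ass:g} hold with $\mu_i=\mu$, and let $\|v_{i+1}-v_i\|\le R$ for all $i$. Suppose that $\rho>0$ satisfies
\[
\mu\rho^2\le\frac{4\sigma_2}{9},\qquad \rho^3\le\frac{3\sigma_2}{8L_3R}.
\]
Take $A_i=(1+\rho)^i$ for $i\ge1$, $C_1=\frac92\mu(1+\rho)$ and $C_2=\frac{32}{3}L_3(1+\rho)$. With $\beta_i\eqdef(1+\rho)^{2-i}/t$, suppose that
\[
\E\|e_i\|^2\le\mu\beta_i\ \ (0\le i<t),\qquad
\E\|\xi_0\|^2\le\frac{9\mu}{2}\beta_0,\qquad
\E\|\xi_i\|^2\le\frac{4\sigma_2}{9\rho^2}\beta_i\ \ (1\le i<t).
\]
Then
\[
\E[F(x_t)-F(x^*)]\le(1+\rho)^{1-t}\Big(\frac{9\mu}{4}D^2+\frac{32L_3}{9}D^3+2(1+\rho)^2\Big).
\]
\end{theorem}
\begin{proof}
For $i=0$, \eqref{eq:cond} follows from $a_0=A_1=1+\rho$. For $i\ge1$ we have $a_i=\rho A_i$, so its right-hand sides are at most $\frac32\mu\rho^2A_i\le\frac23A_i\sigma_2$ and $\frac83L_3\rho^3A_i\le A_i\sigma_2/R$. Since $K_0=C_1$ and $K_i\ge\frac23A_i\sigma_2$, each of the two terms of $W_i$ has mean at most $(1+\rho)^3/t$. Now use \eqref{eq:main}.
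\end{proof}

The values of $\rho\le1$ and $\mu$ chosen in \cite[Theorem 6]{SLJ19} are admissible here. The smaller constant in \eqref{eq:cond} matters for this. When $\rho<1$, those values give $\mu\rho^2=8\sigma_2/27$, and the original condition would require $C_1\ge\frac{2(1-\rho)}{3(1+\rho)}\sigma_2A_i$ for all $i$, which is impossible.

Theorem~\ref{thm:strong} differs from the printed result in two respects. It has a separate tolerance for $\xi_0$, whose term the printed sum omits; the original tolerance implies it when $\rho<1$. Also, substitution in \eqref{eq:main} does not give the printed prefactor $(1+\rho)^{-(t+1)}$, and we do not claim that prefactor. The two bounds have the same linear rate and differ by a factor of at most $(1+\rho)^4\le16$.

\appendix
\section{Two technical results}\label{app:tech}
Both facts are standard, and the original proof uses them too. We include proofs so that the argument rests on no cited result.

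\begin{lemma}[\cite{NP06}]\label{lem:taylor}
For all $y,s\in\bbR^d$, $\ \|\nabla f(y+s)-\nabla f(y)-\nabla^2f(y)s\|\le\frac{L_3}{2}\|s\|^2$.
\end{lemma}
\begin{proof}
The vector equals $\int_0^1(\nabla^2f(y+\tau s)-\nabla^2f(y))s\,d\tau$, and the integrand has norm at most $L_3\tau\|s\|^2$.
\end{proof}

\begin{lemma}[\cite{Nes08,GLZ17}]\label{lem:growth}
Let $\varphi$ be $m$-strongly convex, let $C\ge0$, and let $v$ minimize $\psi=\varphi+\frac C3\|\cdot-x_0\|^3$. Then for all $x$,
\[
\psi(x)-\psi(v)\ge\frac m2\|x-v\|^2+\frac C6\|x-v\|^3.
\]
\end{lemma}
\begin{proof}
Translate so that $x_0=0$. For every $w$, expanding both sides of the equality shows that
\[
\big\langle\|w\|w-\|v\|v,\,w-v\big\rangle=\tfrac12(\|w\|+\|v\|)\big(\|w-v\|^2+(\|w\|-\|v\|)^2\big)\ge\tfrac12\|w-v\|^3.
\]
Integration along the segment from $v$ to $x$ gives $\frac13\|x\|^3\ge\frac13\|v\|^3+\langle\|v\|v,x-v\rangle+\frac16\|x-v\|^3$. Multiply this by $C$, and add the strong convexity inequality of $\varphi$ for the subgradient $-C\|v\|v\in\partial\varphi(v)$.
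\end{proof}

\section{Proofs for Section~\ref{sec:acc}}\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $x=x_{i+1}$ and $p=\nabla F(x)$, and omit the index $i$ elsewhere. Put
\[
s=x-y,\quad r=\|s\|,\quad u=\|z-y\|,\quad \lambda=\tfrac34\mu+2L_3r,\quad \omega=\tfrac14\mu r+\tfrac12L_3r^2.
\]
By definition, $e=-\nabla f(y)-Hs-2L_3rs-h'(x)$. Hence
\[
p+\lambda s+e=\big[\nabla f(x)-\nabla f(y)-\nabla^2f(y)s\big]-\big[H-\nabla^2f(y)-\tfrac34\mu I\big]s.
\]
By Lemma~\ref{lem:taylor} and Assumption~\ref{ass:H}, this vector has norm at most $\omega$. Since $3\omega\le\lambda r$,
\begin{equation}\label{eq:rel}
\|p+\lambda s\|^2\le(\omega+\|e\|)^2\le3\omega^2+\tfrac32\|e\|^2\le\lambda r\omega+\tfrac32\|e\|^2.
\end{equation}
Therefore
\begin{align*}
\langle p,x-z\rangle
&\overset{\cn1}{=}\frac{\|p+\lambda s\|^2-\|p+\lambda(z-y)\|^2}{2\lambda}+\frac\lambda2(u^2-r^2)\\
&\overset{\cn2}{\le}\frac{\|e\|^2}{\mu}+\frac{r\omega}{2}+\frac\lambda2(u^2-r^2)\\
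&\overset{\cn3}{=}\frac{\|e\|^2}{\mu}+\frac{3\mu}{8}u^2-\frac\mu4r^2+L_3\Big(ru^2-\frac34r^3\Big),
\end{align*}
where \cn1 is checked by expanding the squares, \cn2 uses \eqref{eq:rel} and $\lambda\ge\frac34\mu$, and \cn3 substitutes $\lambda$ and $\omega$. Over $r\ge0$, the last bracket is largest at $r=\frac23u$, where it equals $\frac49u^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write the update as $\psi_{i+1}(x)=\psi_i(x)+a_i\ell_i(x)+a_i\langle\xi_i,x-x_{i+1}\rangle$, so that $\ell_i(x)=f(x_{i+1})+\langle\nabla f(x_{i+1}),x-x_{i+1}\rangle+h(x)$. We use only that $\ell_i$ is $\sigma_2$-strongly convex and that
\begin{equation}\label{eq:ell}
F(x_{i+1})+\langle\nabla F(x_{i+1}),x-x_{i+1}\rangle\le\ell_i(x)\le F(x).
\end{equation}
(In the setting of Remark~\ref{rem:F}, $\ell_i$ is the left-hand side plus $\frac{\sigma_2}{2}\|x-x_{i+1}\|^2$, and it has the same properties.) With $A_0F(x_0)$ read as $0$, define
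\[
\Phi_i\eqdef A_i\big(F(x_i)-F(x^*)\big)+\psi_i(x^*)-\psi_i(v_i)\ \ge\ A_i\big(F(x_i)-F(x^*)\big)\ \ge\ 0.
\]
Substituting the update and using $\ell_i(x^*)\le F(x^*)$, we get
\begin{equation}\label{eq:diff}
\Phi_{i+1}-\Phi_i\le T_i-\big[\psi_i(v_{i+1})-\psi_i(v_i)\big]+a_i\langle\xi_i,x^*-v_{i+1}\rangle,
\end{equation}
where $T_i\eqdef A_{i+1}F(x_{i+1})-A_iF(x_i)-a_i\ell_i(v_{i+1})$.

Let $\Delta=\|v_{i+1}-v_i\|$ and $z=(A_ix_i+a_iv_{i+1})/A_{i+1}$, so that $\|z-y_i\|=a_i\Delta/A_{i+1}$. Then
\begin{align*}
T_i&\overset{\cn1}{\le}A_{i+1}\langle\nabla F(x_{i+1}),x_{i+1}-z\rangle\\
&\overset{\cn2}{\le}\frac{K_i}{4}\Delta^2+\frac16\Big(C_2+\frac{A_i\sigma_2}{R}\Big)\Delta^3+\frac{A_{i+1}}{\mu_i}\|e_i\|^2\\
&\overset{\cn3}{\le}\frac{C_1+A_i\sigma_2}{2}\Delta^2+\frac{C_2}{6}\Delta^3-\frac{K_i}{4}\Delta^2+\frac{A_{i+1}}{\mu_i}\|e_i\|^2\\
&\overset{\cn4}{\le}\psi_i(v_{i+1})-\psi_i(v_i)-\frac{K_i}{4}\Delta^2+\frac{A_{i+1}}{\mu_i}\|e_i\|^2,
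\end{align*}
where \cn1 is \eqref{eq:ell} at $x_i$ and at $v_{i+1}$, \cn2 is Lemma~\ref{lem:key} together with \eqref{eq:cond}, \cn3 uses $\Delta\le R$ and $K_i+\frac13A_i\sigma_2=C_1+A_i\sigma_2$, and \cn4 is Lemma~\ref{lem:growth} for $\psi_i$ with $m=C_1+A_i\sigma_2$.

Insert this in \eqref{eq:diff}. Since $a_i\langle\xi_i,v_i-v_{i+1}\rangle\le\frac{K_i}{4}\Delta^2+\frac{a_i^2}{K_i}\|\xi_i\|^2$, we obtain
\[
\Phi_{i+1}\le\Phi_i+W_i+a_i\langle\xi_i,x^*-v_i\rangle.
\]
The point $v_i$ is generated before $g'_{i+1}$, so the last term has conditional mean zero by Assumption~\ref{ass:g}. All other terms are nonnegative, and the tower property gives $\E[\Phi_{i+1}]\le\E[\Phi_i]+\E[W_i]$. Iterating from $\Phi_0=\psi_0(x^*)$ proves \eqref{eq:main}.
\end{proof}

\section{Examples for Remark~\ref{rem:read}}\label{app:ex}
These examples play no part in the proof. Let $d=1$, $f(x)=x^2/2$ and $h=0$, so that $x^*=0$ and every $L_3>0$ is admissible. For $0<\delta\le\frac14$, take
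\[
L_3=\delta^2,\quad A_i=i,\quad \mu_0=\delta,\quad \mu_i=\tfrac14\ (i\ge1),\quad H_i=1+\mu_i,\quad C_1=\tfrac92\delta,\quad C_2=\tfrac{32}{3}\delta^2.
\]
All gradients are exact unless stated otherwise, and the first three subproblems are solved exactly. Afterwards the subsolver returns $0$, which affects $G_i$ only for $i\ge3$. Then $v_i=v_3$ for $i\ge3$, so a finite $R$ exists.

\paragraph{The sum must include $i=0$.}
Take $\delta=\frac14$, $\sigma_2=0$, $x_0=0$ and $g_0=1$. The conditions of \cite[Theorem 4]{SLJ19} hold and $G_1=0$, so the printed bound at $t=1$ is zero. However, $\nabla\tilde f_0(0)=1$, so $x_1\ne0$ and $F(x_1)>F(x^*)$.

\paragraph{For the unchanged algorithm, $\sigma_2$ cannot be the modulus of $F$.}
Take $x_0=1$ and $\sigma_2=1$. The conditions of \cite[Theorem 4]{SLJ19} on $C_1$ and $C_2$ hold, because $\frac{9}{8(i+1)}\le\frac23i$ for $i\ge1$. Since $G_0=G_1=G_2=0$, either summation range would give $F(x_2)=O(\delta)$. The optimality conditions for $x_1$, $x_2$ and $v_1$ are
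\[
x_{i+1}=\big(\mu_i+2\delta^2|y_i-x_{i+1}|\big)(y_i-x_{i+1})\quad(i=0,1),\qquad
x_1=\big(C_1+C_2|1-v_1|\big)(1-v_1).
\]
As $\delta\to0$, they give in turn $x_1/\delta\to1$, $v_1\to\frac79$, $y_1=\frac12(x_1+v_1)\to\frac7{18}$ and $x_2\to\frac7{90}$. Thus $F(x_2)$ does not tend to zero, and the bound fails for small $\delta$.

\end{document}
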